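# A Sharp Sample Size Threshold for Identifying High Order Noise Models from Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, how many data points are needed to identify a Gaussian noise model of order $n$ with poles and zeros in a disc of fixed radius $\eta<1$. The estimator sees $N$ consecutive stationary outputs and nothing else. For every fixed accuracy $\epsilon$ in the prediction error cost and every fixed failure probability $\delta\le1/5$, the least sufficient $N$ is $(\kappa_*(\eta)+o(1))n$ as $n\to\infty$. The constant $\kappa_*$ is determined by the condition that a certain harmonic measure equals $1/3$. If $N/n$ tends to a smaller limit, every method has a worst case excess cost that is exponential in a power of $n$. If it tends to a larger limit, maximum likelihood has a polynomially small excess cost. We find the exact exponents above the threshold and in an interval below it. The lower bounds also hold for Box–Jenkins models with any deterministic input.

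**Keywords:** System identification, finite sample properties, lower bounds, potential theory

## 1 Introduction

Weyer and Campi (1999) bounded the loss in model quality caused by a finite data sample, for linear models whose singularities lie in a disc of radius $\eta$. To certify a fixed accuracy, their bound needs a sample size that is exponential in the order. Indeed, when system and model have order $n$, the constant $K_H$ in their Lemma 3.4 is at least $16^n$, and $N$ must exceed a multiple of $K_H^2$. We ask how far such a guarantee can be improved, allowing any method that uses only the $N$ data points.

Our main result (Section 2) answers this for the noise model, with $\eta$ fixed and $n\to\infty$. The required sample size is linear in $n$, and we find the constant of proportionality.

The reason for the threshold is as follows. A spectrum in the class can have a trough of depth exponential in $n$. In a short record, leakage from other frequencies hides a band around the trough. The spectrum in that band must then be inferred by analytic continuation, and $\eta$ determines how stable the continuation is. We find the widest band that can be hidden and the exact loss in continuing across it.

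### 1.1 The data generation mechanism

The system is
$$y(t)=G_0u(t)+H_0e(t),\qquad t\in\mathbb Z,$$
with deterministic input $u$ and Gaussian white noise $e$ of variance $\sigma_e^2>0$. The disturbance $H_0e$ is stationary. We write $z$ for the backward shift $q^{-1}$.

An estimator is any function of the input and $y(1),\dots,y(N)$. Thus $N$ counts all outputs that are used, including those that initialise a predictor. This convention matters. Weyer and Campi do not discuss initialisation, and our lower bounds do not apply to a method that is given the infinite past, or to a system known to start from rest.

### 1.2 Model class

Fix $0<\eta<1$. The true filter $H_0$ and the model $H$ belong to the set $\mathcal H_n$ of transfer functions with real coefficients of the form
$$H(z)=\prod_{i=1}^n\frac{1-c_iz}{1-d_iz},\qquad |c_i|\le\eta,\quad |d_i|\le\eta. \tag{1}$$
This is the noise model class of Weyer and Campi with $n_0=n_1=n$.

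### 1.3 The identification criterion

From now on $u\equiv0$. We identify functions of $z=e^{i\omega}$ with functions of $\omega$, and put $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g\,d\omega$. The theoretical cost of a model is
$$\bar V(H)=E\big(H^{-1}y(t)\big)^2=\sigma_e^2\langle|H_0/H|^2\rangle .$$
Its minimum is $\sigma_e^2$, so the excess cost in units of $\sigma_e^2$ is
$$\mathcal E(H,H_0)=\langle|H_0/H|^2\rangle-1 .$$
Let $\epsilon^*(\delta,\eta,n,N)$ be the infimum of the numbers $\epsilon$ for which some estimator $\hat H$ satisfies
$$P\{\mathcal E(\hat H,H_0)\le\epsilon\}\ge1-\delta\quad\text{for every }H_0\in\mathcal H_n. \tag{2}$$
The estimator may know $\sigma_e$.

Lower bounds on $\epsilon^*$ remain valid with any input and any fixed plant $G_0$ in the model class. Revealing $G_0$ reduces the data to the case above, and an error in the plant model only adds a nonnegative term to the cost.

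For upper bounds we use the estimate $\hat H_{ML}$ obtained by maximising the exact Gaussian likelihood of the record over $H\in\mathcal H_n$ and noise variances $\sigma^2\in[e^{-n},e^n]$. It does not use the true variance, which is held fixed as $n\to\infty$.

## 2 The main result

The answer involves two functions of the half-width $\beta\in[0,\pi)$ of a hidden frequency band. The first is
$$k(\beta)=\frac{1+\eta}{|1-\eta e^{i\beta}|}-\frac{1-\eta}{|1+\eta e^{i\beta}|}. \tag{3}$$
It decreases strictly from $\tau:=4\eta/(1-\eta^2)$ to $0$.

For the second, let $J_\beta=\{e^{i\omega}:\beta\le|\omega|\le\pi\}$ and $\mathcal A=\{\eta\le|z|\le1/\eta\}$. Let $h_\beta$ be the continuous function on $\mathcal A$ which is $1$ on the two boundary circles, $0$ on $J_\beta$, and harmonic elsewhere. Put
$$w(\beta)=h_\beta(1).$$
By Lemma A.1, $w$ increases continuously and strictly from $0$ to $1$. With $L=\log(1/\eta)$, it satisfies
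$$\tanh\frac{\pi\beta}{2L}\ \le\ \sin\frac{\pi w(\beta)}2\ \le\ \tanh\frac{\pi\beta}{2L}\Big/\tanh\frac{\pi(2\pi-\beta)}{2L}. \tag{4}$$

The threshold is given in Theorem 2.2. It follows from a description of the best possible accuracy.

**Theorem 2.1** *Fix $\eta\in(0,1)$, $\kappa\in(0,\infty)$ and $r\in[0,1)$. Let $n\to\infty$ with $N/n\to\kappa$, $\delta\le1/5$ and $\log(1/\delta)=n^{r+o(1)}$. Define $\beta$ by $k(\beta)=\kappa$ if $\kappa<\tau$, and let $\beta=0$ otherwise. Put*
$$a=w(\beta)-\tfrac12(1-r)(1-w(\beta)).$$

*(i) If $a<0$ then $\epsilon^*\ge n^{2a-o(1)}$. If $a>0$ then $\epsilon^*\ge\exp(n^{a-o(1)})$.*

*(ii) Suppose also that*
$$\eta(1-\cos\beta)<(1-\eta)^2. \tag{5}$$
*Then $\hat H_{ML}$ satisfies (2) with $\epsilon=n^{2a+o(1)}$ if $a<0$, and with $\epsilon=\exp(n^{a+o(1)})$ if $a>0$.*

Condition (5) holds for every $\beta$ when $\eta\le2-\sqrt3$. For any $\eta$ it holds when $\beta<\sqrt2L$, since then $1-\cos\beta<L^2\le(1-\eta)^2/\eta$. If $a\le0$, then $w(\beta)\le1/3$, and (4) gives $\beta\le L(\log3)/\pi$. So (5) covers every $\kappa$ with $a\le0$, together with an adjacent interval on which $a>0$.

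**Theorem 2.2** *Fix $\eta\in(0,1)$, $\epsilon>0$ and $\delta\in(0,1/5]$. Let $N^*(n)$ be the least $N$ for which some estimator satisfies (2). Then*
$$\lim_{n\to\infty}\frac{N^*(n)}n=\kappa_*(\eta):=k(\beta_*),\qquad\text{where }w(\beta_*)=\frac13 .$$
*If instead $\delta=\exp(-n^r)$ with $0<r<1$, the same holds with $(1-r)/(3-r)$ in place of $1/3$.*

**Proof:** The exponent $a$ changes sign where $w(\beta)=(1-r)/(3-r)$, and (5) holds near this point. By Theorem 2.1, $\epsilon^*\to0$ for slightly larger $\kappa$ and $\epsilon^*\to\infty$ for slightly smaller $\kappa$. Finally, $\epsilon^*$ is nonincreasing in $N$. ∎

The constant is easy to evaluate, because the two sides of (4) nearly coincide unless $\eta$ is small. They give $\beta_*\approx L(\log 3)/\pi$, and
$$\kappa_*(0.5)\approx2.50,\qquad\kappa_*(0.9)\approx17.88,\qquad\lim_{\eta\to1}(1-\eta)\kappa_*(\eta)=\frac{2\pi}{\sqrt{\pi^2+\log^23}} .$$

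At fixed confidence there are three regimes, where $w=w(\beta)$.

| Limit $\kappa$ of $N/n$ | Best accuracy $\epsilon^*$ |
|---|---|
| $\kappa\ge\tau$ | $n^{-1+o(1)}$ |
| $\kappa_*<\kappa<\tau$ | $n^{3w-1+o(1)}$ |
| $\kappa<\kappa_*$ | at least $\exp(n^{(3w-1)/2-o(1)})$, sharp under (5) |

Thus the growth of the sample size with the order and with $\eta$, which Weyer and Campi observed in their bound, is unavoidable. Its true size is $\kappa_*(\eta)n$. The threshold does not depend on $\epsilon$ or on a fixed $\delta$. Even a failure probability $\exp(-n^r)$ with $r<1$ leaves it below $\tau n$.

Upper bounds of the Weyer–Campi type were developed further by Campi and Weyer (2002) and Vidyasagar and Karandikar (2008). Stamouli, Ziemann and Pappas (2024) obtained the rate (number of parameters)$/N$ for the quadratic criterion. Their result holds after a burn-in that depends on identifiability and excitation constants, and their ARMA application has zero initial conditions. It does not determine the worst case sample size over (1).

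Goldenshluger and Zeevi (2001) treat analytic transfer functions with fixed upper and lower bounds, whereas the dynamic range in (1) is exponential in $n$. Dahlhaus (1988) studied leakage for spectra whose peaks and troughs sharpen with $N$. Fractional exponents are familiar in analytic continuation from noisy values (Demanet and Townsend (2019), Trefethen (2020)), where the set carrying the data is prescribed. Here that set depends on the unknown system. To our knowledge, the threshold and the exponents above are new.

## 3 Derivation of the main result

Throughout, $n$ is large and $N/n\to\kappa$. The positive constants $c,C$ may depend on fixed parameters, but not on $n$ or on the system. For a subset $S$ of the unit circle, $|S|$ is its length and $S^c$ its complement. Three facts from function theory are proved in Appendix A.

Let $\mathcal F_n$ be the set of spectra $f=\sigma^2|H|^2$ with $H\in\mathcal H_n$ and $|\log\sigma^2|\le2n$. Expanding the logarithm of (1) gives the bound
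$$|\widehat{\log f}(j)|\le2n\eta^{|j|},\qquad j\in\mathbb Z, \tag{6}$$
on the Fourier coefficients.

Let $\Sigma_f$ be the covariance matrix of the record and $\pi_f$ its probability density. The Hermitian form of $\Sigma_f$ is $p\mapsto\langle|p|^2f\rangle$, on complex polynomials of degree less than $N$. If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $\Sigma_f^{-1}\Sigma_{\tilde f}$, then
$$\Delta(f,\tilde f):=-\log\int\sqrt{\pi_f\pi_{\tilde f}}=\frac12\sum_i\log\cosh\Big(\frac12\log\lambda_i\Big), \tag{7}$$
$$\mathrm{KL}(\pi_{\tilde f}\,\|\,\pi_f)=\frac12\sum_i(\lambda_i-1-\log\lambda_i). \tag{8}$$

Lemmas 3.1 to 3.3 give the upper bound. The first says that a prefilter of length about $k(\beta)n$ can flatten any spectrum in the class, except on a set of length less than $2\beta$.

**Lemma 3.1** *Let $\beta>0$ satisfy (5), and let $M=\lfloor k(\beta)n\rfloor+1$. For every $f\in\mathcal F_n$ there are a closed set $S$ with $|S^c|<2\beta$ and a polynomial $p$ of degree $M$ such that*

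- *$|p|^2f\le n^C$ on the unit circle;*
- *$|p|^2f\ge n^{-C}$ at all frequencies within $n^{-2}$ of $S$.*

**Proof:** Let $\Lambda$ be the operator that multiplies the $j$th Fourier coefficient by $|j|$. If $P_b$ is the Poisson kernel of a point $b$ in the disc, then $\Lambda\log|1-\bar bz|^2=1-P_b$. The roots in (1) are closed under conjugation, so
$$\Psi:=M+\Lambda\log f=M+\sum_i(P_{d_i}-P_{c_i}).$$
Here $\langle\Psi\rangle=M$ and $K:=1+\max|\Psi|\le Cn$.

*An obstacle problem.* Write $v_\pm=\max(\pm v,0)$, and minimise
$$\mathcal J(v)=\tfrac12\langle v\Lambda v\rangle+\langle\Psi v+Kv_-\rangle$$
over real $v\in L^2$ with $\langle v\Lambda v\rangle<\infty$. If $v=v_0+b$ with $b=\langle v\rangle$, then
$$\mathcal J(v)\ge\tfrac12\langle v_0\Lambda v_0\rangle-2K\langle|v_0|\rangle+Mb+Kb_- .$$
Since $K>M>0$, the convex functional $\mathcal J$ is coercive and has a minimiser $v$.

The form $\langle v\Lambda v\rangle$ is a constant multiple of $\iint|v(\omega)-v(t)|^2|e^{i\omega}-e^{it}|^{-2}\,d\omega\,dt$, so it does not increase when $v$ is replaced by $v_+$. Hence $\mathcal J(v)-\mathcal J(v_+)\ge\langle(K-\Psi)v_-\rangle$, which forces $v\ge0$.

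Put $S=\{v=0\}$ and $\rho=\Lambda v+\Psi$. Varying $v$ in the directions $\pm\chi$, with $\chi\ge0$ smooth, gives $0\le\langle\rho\chi\rangle\le K\langle1_S\chi\rangle$. Thus
$$0\le\rho\le K1_S,\qquad\langle\rho\rangle=M .$$
In particular $|S|>0$ and $|\Lambda v|\le Cn$. By M. Riesz's theorem on conjugate functions, $v'\in L^4$. Also $\|v'\|_2\le Cn$, so
$$|v(\omega)-v(t)|\le Cn|\omega-t|^{1/2}, \tag{9}$$
and $S$ is closed.

*The size of $S$.* Suppose that $|S^c|\ge2\beta$, and take the function $F$ of Lemma A.2. The function $\Lambda v-iv'$ is in $L^4$ and has only strictly positive frequencies. Hence $\langle F(\Lambda v-iv')\rangle=0$, and taking real parts gives
$$\langle\operatorname{Re}F\cdot\Lambda v\rangle=-\langle\operatorname{Im}F\cdot v'\rangle .$$
The right side is zero, since almost everywhere $\operatorname{Im}F=0$ off $S$ and $v'=0$ on $S$. Moreover $\operatorname{Re}F=0$ on $S$ and $\rho=0$ off $S$. Therefore
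$$0=\langle\rho\operatorname{Re}F\rangle=\langle\Psi\operatorname{Re}F\rangle=M+\sum_i\operatorname{Re}\big(F(d_i)-F(c_i)\big)\ge M-nk(\beta)>0 .$$
This contradiction proves $|S^c|<2\beta$.

*The polynomial.* Let $U=-v-\log f$, so that $\Lambda U=M-\rho$. Let $s=1-n^{-2}$. Comparing Fourier coefficients gives
$$(P_s*U)(\omega)=\langle U\rangle+\frac1{2\pi}\int\log|1-se^{i(\omega-t)}|^2\rho(t)\,dt .$$
By Cauchy–Schwarz on the Fourier series, $|P_s*U-U|\le C\|U'\|_2\sqrt{1-s}\le C$.

Replace the measure $\rho\,dt/2\pi$ by unit masses at $M$ quantiles $t_j$. The distribution function changes by at most one. The integral therefore changes by at most the total variation of the logarithmic kernel, which is $O(\log n)$. Hence
$$p(z)=e^{\langle U\rangle/2}\prod_{j=1}^M(1-se^{-it_j}z)$$
satisfies $\log(|p|^2f)=-v+O(\log n)$. Both bounds now follow from $v\ge0$ and (9). ∎

**Comment on Lemma 3.1.** The measure $\rho\,d\omega/2\pi$ is an equilibrium measure in an external field. Its use for weighted polynomials, and its discretisation, are classical (Mhaskar and Saff (1985), Saff and Totik (1997)). The bound on $\rho$ is of Lewy–Stampacchia type. The additional step here is the sharp bound on $|S^c|$ over all pole and zero locations.

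**Lemma 3.2** *Let $0<\beta<\beta'<\pi$, where $\beta$ satisfies (5) and $k(\beta)<\kappa$. Let $0<s<1$ and $w'=w(\beta')$. If $f,\tilde f\in\mathcal F_n$ and $\Delta(f,\tilde f)\le n^s$, then*
$$\|\log(\tilde f/f)\|_\infty\le Cn^{w'-(1-s)(1-w')/2}\log^4n .$$

**Proof:** Put $g=\log(\tilde f/f)$ and $t=n^{(s-1)/2}\log^4n$. By (7),
$$\max_i|\log\lambda_i|\le5n^s,\qquad\#\{i:|\log\lambda_i|\ge t/2\}\le Cn/\log^8n. \tag{10}$$
Take $S$, $p$ and $M$ from Lemma 3.1. The first part of (10) gives $\langle|p|^2(f+\tilde f)\rangle\le\exp(6n^s)$.

Fix $\omega_0\in S$, and let $I$ be the arc $|\omega-\omega_0|\le\log^{-2}n$. We claim that $|g|<t$ somewhere on $I$.

Let $m_1=\lfloor(N-M)/2\rfloor\ge cn$ and $m_2=\lfloor n/\log^7n\rfloor$. Consider the $m_2$-dimensional space of polynomials
$$P(z)=p(z)\Big(\frac{1+e^{-i\omega_0}z}2\Big)^{m_1}R(z),\qquad\deg R<m_2 .$$
All have degree less than $N$. Normalise so that $\|R\|_\infty=1$. The middle factor then gives
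$$\langle1_{I^c}|P|^2(f+\tilde f)\rangle\le\exp(-cn/\log^4n).$$

Next apply Lagrange interpolation to $R$ at the frequencies $\omega_0+x+jn^{-3}$, $0\le j<m_2$, and integrate over $0\le x\le n^{-3}$. This shows that the integral of $|R|^2$ over $|\omega-\omega_0|\le n^{-2}$ is at least $n^{-Cm_2}$. On that arc $|p|^2f\ge n^{-C}$, and the middle factor has modulus at least $1/2$. Thus
$$\langle|P|^2f\rangle\ge\exp(-Cn/\log^6n).$$
So $I^c$ contributes $o(t)\langle|P|^2f\rangle$ to each of the two quadratic forms.

If $g\ge t$ throughout $I$, it follows that $\langle|P|^2\tilde f\rangle\ge e^{t/2}\langle|P|^2f\rangle$ on the whole space. If $g\le-t$ throughout $I$, then $\langle|P|^2\tilde f\rangle\le e^{-t/2}\langle|P|^2f\rangle$. In either case the Courant–Fischer theorem gives $m_2$ eigenvalues with $|\log\lambda_i|\ge t/2$, contrary to (10). Since $g$ is continuous, the claim follows.

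By (6), a Fourier partial sum $g_1$ of $g$, of degree $O(\log n)$, satisfies $|g-g_1|\le1/n$ on the circle and $|g_1|\le Cn\log n$ on $\mathcal A$. The subset $E=\{|g_1|\le2t\}$ of the circle has $O(\log n)$ components. By the claim, its $\log^{-2}n$-neighbourhood covers $S$. Therefore
$$|E^c|\le2\beta+C/\log n\le2\beta' .$$
Lemma A.3 gives $|g_1|\le(2t)^{1-w'}(Cn\log n)^{w'}$ on the circle, which proves the lemma. ∎

The next lemma is the standard bracketing argument for maximum likelihood; compare Wong and Shen (1995).

**Lemma 3.3** *Let $f_0$ be the true spectrum and $\hat f$ its maximum likelihood estimate. With probability at least $1-\delta$ there is $\tilde f\in\mathcal F_n$ with*
$$\|\log(\tilde f/\hat f)\|_\infty\le2/N,\qquad\Delta(f_0,\tilde f)\le C\log^2n+\log(1/\delta).$$

**Proof:** Quantise the first $O(\log n)$ Fourier coefficients of the candidate log spectra with step $n^{-2}$, and choose one candidate in each occupied cell. By (6), this gives a $1/N$-net in the uniform norm with at most $\exp(C\log^2n)$ elements. Multiply the corresponding spectra by $e^{1/N}$, and call the results $f_j$.

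Every candidate $f$ satisfies $f\le f_j\le e^{2/N}f$ for some $j$. The same inequalities hold for the covariance matrices, so $\pi_f\le e\,\pi_{f_j}$ pointwise. The index $j$ belonging to $\hat f$ therefore satisfies $e\,\pi_{f_j}\ge\pi_{f_0}$ at the observed record.

For fixed $j$, Markov's inequality applied to $\sqrt{\pi_{f_j}/\pi_{f_0}}$ bounds the probability of this event by $\exp(\frac12-\Delta(f_0,f_j))$. A union bound finishes the proof. ∎

Lemmas 3.4 and 3.5 give the lower bound. They use the functions
$$X=\frac{z+z^{-1}}2,\qquad F_\beta(z)=\Big(\frac{X+1}{X-\cos\beta}\Big)^{1/2}. \tag{11}$$
With the principal root, $F_\beta$ is analytic with positive real part on the Riemann sphere minus $J_\beta$. Note that $F_\beta(0)=1$ and $k(\beta)=F_\beta(\eta)-F_\beta(-\eta)$.

**Lemma 3.4** *Let $0<\beta_1<\beta<\pi$, let $N\le mk(\beta)$, and put*
$$H_1(z)=\Big(\frac{1-\eta z}{1+\eta z}\Big)^m .$$
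*Every polynomial $p$ of degree less than $N$ satisfies*
$$|pH_1|^2\le Cme^{-cm}\langle|pH_1|^2\rangle\qquad\text{for }|\omega|\le\beta_1 .$$

**Proof:** Put $x_\pm=F_\beta(\pm\eta)$, so that $0<x_-<1<x_+$. Define
$$\Gamma_x(z)=\log\left|\frac{F_\beta(z)+x}{F_\beta(z)-x}\right|,\qquad Y=\Gamma_{x_+}-\Gamma_{x_-}-k(\beta)\Gamma_1 .$$
The function $Y$ tends to zero at $J_\beta$. The functions $\Gamma_{x_+}$, $\Gamma_{x_-}$ and $\Gamma_1$ are harmonic off $J_\beta$, except for logarithmic poles of unit strength at $\eta^{\pm1}$, at $-\eta^{\pm1}$, and at $0,\infty$, respectively.

Let $\Phi$ be the rational function that equals $|pH_1|^2$ on the circle. It has zeros of order at least $m$ at $\eta^{\pm1}$. Its only possible poles are at $-\eta^{\pm1}$, of order at most $m$, and at $0,\infty$, of order less than $N\le mk(\beta)$. Hence $\log|\Phi|+mY$ extends to a subharmonic function off $J_\beta$. The maximum principle gives
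$$|pH_1|^2\le e^{-mY}\max_{J_\beta}|pH_1|^2\qquad\text{for }|\omega|<\beta .$$

At these frequencies $x=F_\beta(e^{i\omega})$ is real and exceeds $x_+$. Thus
$$Y=2\sum_{j\text{ odd}}\frac{x_+^j-x_-^j-(x_+-x_-)}{jx^j}>0,$$
because $x_+^j-x_-^j\ge x_+^{j-1}(x_+-x_-)$. So $Y\ge c$ for $|\omega|\le\beta_1$.

Finally, let $b=(z+\eta)/(1+\eta z)$. The function $pH_1$ lies in the span of the orthonormal functions
$$\frac{\sqrt{1-\eta^2}}{1+\eta z}\,b^j\quad(0\le j<m),\qquad z^jb^m\quad(0\le j<N).$$
These are uniformly bounded on the circle. By Cauchy–Schwarz, $\max|pH_1|^2\le C(N+m)\langle|pH_1|^2\rangle$. ∎

**Comment on Lemma 3.4.** Every linear combination of the data draws an exponentially small share of its variance from the band $|\omega|\le\beta_1$. The same function $k$ appears in Lemma 3.1, and this is why the upper and lower bounds meet.

**Lemma 3.5** *Fix $0<\beta_1<\pi$, $\gamma>0$ and $-1<e_0<e_1<1$, and put $w_1=w(\beta_1)$. There is a real polynomial $T$ of degree at most $\gamma n$, with $T(0)=1$ and no zeros in $|z|\le1/\eta$, such that $g=\log|T|^2$ satisfies*

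- *$|g|\le n^{e_0+o(1)}$ on $J_{\beta_1}$;*
- *$|g|\le n^{e_1+o(1)}$ on the unit circle;*
- *$|g|\ge n^{(1-w_1)e_0+w_1e_1-o(1)}$ on an arc of length $c/\log n$.*

**Proof:** The map $z\mapsto X$ sends $\mathcal A$ onto a filled ellipse, and $J_{\beta_1}$ onto the slit $[-1,\cos\beta_1]$. Regard $h=h_{\beta_1}$ as a function of $X$. Then $1-h$ is the Green potential, in the ellipse, of a finite positive measure $\nu$ on the slit.

Let $\chi$ map the ellipse conformally onto the unit disc and be real on the real axis. Put $t=(e_1-e_0)\log n$. Choose $O(\log n)$ points $x_j$ on the slit whose counting measure, divided by $t$, converges weakly to $\nu$. Define
$$B(X)=\prod_j\frac{\chi(X)-\chi(x_j)}{1-\chi(x_j)\chi(X)} .$$
Then $|B|\le1$, and $t^{-1}\log|B|\to h-1$ locally uniformly off the slit. The maximum principle on contours shrinking to the slit gives $|B|\le e^{-t+o(t)}$ on the slit.

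Let $G(z)=n^{e_1}(b_0+b_1X)B(X)$, where the real unit vector $(b_0,b_1)$ is chosen so that $\langle G\rangle=0$. Then $|G|\le n^{e_0+o(1)}$ on $J_{\beta_1}$. For any fixed $x\in(\cos\beta_1,1)$, we have $|b_0+b_1X|\ge c$ at $X=x$ or at $X=1$. Since $x$ can be arbitrarily close to $1$,
$$\max_{|z|=1}|G|\ge n^{(1-w_1)e_0+w_1e_1-o(1)} .$$

Write $G=\sum_{j\ge1}G_j(z^j+z^{-j})$. The coefficients are real, and $|G_j|\le Cn^{e_1}\eta^j$. For a suitable $\ell=O(\log n)$, the polynomial $Q=\sum_{j=1}^{\ell}G_jz^j$ therefore satisfies
$$|2\operatorname{Re}Q-G|\le1/n\ \text{ for }|z|=1,\qquad|Q|\le Cn^{e_1}\log n\ \text{ for }|z|\le1/\eta .$$
By Bernstein's inequality, $|\operatorname{Re}Q|$ is at least half its maximum on an arc of length $1/\ell$.

It remains to approximate $e^Q$ by an admissible polynomial. Fix an integer $K>4/(1-e_1)$, let $d=\lfloor\gamma n/(K\ell)\rfloor$, and put
$$T=\Big(\sum_{j=0}^K\frac{(Q/d)^j}{j!}\Big)^d .$$
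Then $T(0)=1$ and $\deg T\le\gamma n$. In $|z|\le1/\eta$ we have $|Q/d|\le n^{-(1-e_1)/2}$. So $T$ has no zeros there, and $\log T=Q+O(1/n)$. Thus $g=2\operatorname{Re}Q+O(1/n)$ on the circle, and the three assertions follow. ∎

We now combine the lemmas.

**Proof of Theorem 2.1 (i):** Let $\zeta>0$ be small, and put $e_0=(r-1)/2-\zeta$ and $e_1=1-\zeta$.

First suppose $\beta>0$. Choose $0<\beta_1<\beta_2<\beta$ and $m=\lceil N/k(\beta_2)\rceil$. Since $k(\beta_2)>\kappa$, we have $m\le(1-\gamma)n$ for some $\gamma>0$. Take $H_1$ from Lemma 3.4, applied with $\beta_2$ in place of $\beta$, and take $T$ from Lemma 3.5. Both $H_1$ and $H_2=TH_1$ belong to $\mathcal H_n$.

If $\beta=0$, take $H_1=1$ and $H_2=T=1+n^{e_0}z$, and set $w_1=0$. Then $g=\log|T|^2$ is $O(n^{e_0})$ everywhere, and $|g|\ge n^{e_0}$ on a fixed arc.

In both cases, every nonzero polynomial $p$ of degree less than $N$ satisfies
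$$\left|\frac{\langle|pH_2|^2\rangle}{\langle|pH_1|^2\rangle}-1\right|\le n^{e_0+o(1)}+Cn\exp\big(n^{e_1+o(1)}-cn\big)=n^{e_0+o(1)} .$$
By (8), the laws of the two records satisfy $\mathrm{KL}\le n^{r-2\zeta+o(1)}=o(\log(1/\delta))$. Every test between two laws errs, under one of them, with probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov (2009), Theorem 2.2). As $\delta\le1/5$, this exceeds $\delta$ for large $n$.

No model is good for both systems. Every $H\in\mathcal H_n$ has $\langle\log|H|\rangle=0$, so Jensen's inequality gives
$$1+\max_{i=1,2}\mathcal E(H,H_i)\ge\Big\langle\frac{|H_1|^2+|H_2|^2}{2|H|^2}\Big\rangle\ge\exp\big\langle\log\cosh(g/2)\big\rangle .$$
An estimator satisfying (2) with $1+\epsilon$ below the right side would give a test with both error probabilities at most $\delta$. Hence
$$\log(1+\epsilon^*)\ge\frac{c\min(A,A^2)}{\log n},\qquad A=n^{(1-w_1)e_0+w_1e_1-o(1)} .$$
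The exponent $(1-w_1)e_0+w_1e_1$ tends to $a$ as $\zeta\to0$ and $\beta_1\to\beta$. This proves (i). ∎

**Proof of Theorem 2.1 (ii):** Choose $s\in(r,1)$ and $\beta<\beta_1<\beta_2<\pi$, with $\beta_1$ satisfying (5). Then $k(\beta_1)<\kappa$.

On the event of Lemma 3.3 we have $\Delta(f_0,\tilde f)\le n^s$, so Lemma 3.2 applies with the pair $\beta_1,\beta_2$. The function $g=\log|H_0/\hat H_{ML}|^2$ equals $\log(f_0/\hat f)$ minus its mean. Therefore
$$\|g\|_\infty\le A:=Cn^{w(\beta_2)-(1-s)(1-w(\beta_2))/2}\log^4n .$$
Since $\langle g\rangle=0$,
$$\mathcal E(\hat H_{ML},H_0)=\langle e^g-1-g\rangle\le A^2e^A .$$
Letting $s\to r$ and $\beta_2\to\beta$ proves (ii). ∎

## 4 Concluding remarks

For stationary records and fixed $\eta$, the exponential sample size in the Weyer–Campi bound can be replaced, for the noise model, by $(\kappa_*(\eta)+o(1))n$. No method achieves a smaller constant.

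The number $1/3$ has a simple origin. Up to logarithms, the data determine the log spectrum to within $n^{-1/2}$ at the visible frequencies, while the root constraint bounds it by $n$ on the annulus. Continuation gives an error $(n^{-1/2})^{1-w}n^w$, whose exponent is negative exactly when $w<1/3$.

The results have three limitations. The upper bound concerns the exact likelihood with no input, and it says nothing about computing the estimate or about minimising the plain quadratic criterion. The $o(1)$ terms are not explicit. Finally, when (5) fails, which happens only below the threshold, we have proved the lower bound but not that its exponent is exact.

## References

[1] Campi, M. C., and E. Weyer (2002). "Finite sample properties of system identification methods." *IEEE Trans. Automatic Control*, 47, 1329–1334.

[2] Dahlhaus, R. (1988). "Small sample effects in time series analysis: a new asymptotic theory and a new estimate." *Annals of Statistics*, 16, 808–841.

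[3] Demanet, L., and A. Townsend (2019). "Stable extrapolation of analytic functions." *Foundations of Computational Mathematics*, 19, 297–331.

[4] Goldenshluger, A., and A. Zeevi (2001). "Nonasymptotic bounds for autoregressive time series modeling." *Annals of Statistics*, 29, 417–444.

[5] Mhaskar, H. N., and E. B. Saff (1985). "Where does the sup norm of a weighted polynomial live?" *Constructive Approximation*, 1, 71–91.

[6] Pommerenke, C. (1960). "Über die analytische Kapazität." *Archiv der Mathematik*, 11, 270–277.

[7] Saff, E. B., and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.

[8] Stamouli, C., I. Ziemann, and G. J. Pappas (2024). "Rate-optimal non-asymptotics for the quadratic prediction error method." arXiv:2404.07937.

[9] Stein, E. M., and G. Weiss (1959). "An extension of a theorem of Marcinkiewicz and some of its applications." *J. Math. Mech.*, 8, 263–284.

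[10] Trefethen, L. N. (2020). "Quantifying the ill-conditioning of analytic continuation." *BIT Numerical Mathematics*, 60, 901–915.

[11] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[12] Vidyasagar, M., and R. L. Karandikar (2008). "A learning theory approach to system identification and stochastic adaptive control." *J. Process Control*, 18, 421–430.

[13] Weyer, E., and M. C. Campi (1999). "Finite sample properties of system identification methods." *Proc. 38th IEEE Conference on Decision and Control*, Phoenix.

[14] Wong, W. H., and X. Shen (1995). "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs." *Annals of Statistics*, 23, 339–362.

## A Harmonic measure and reduction to one arc

**Lemma A.1** *The function $w$ increases continuously and strictly from $0$ to $1$, and it satisfies (4). On the unit circle, $h_\beta\le w(\beta)$.*

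**Proof:** Strict monotonicity follows from the maximum principle. For $\beta<\beta'$, the difference $h_{\beta'}-h_\beta$ is at most the maximum of $h_{\beta'}$ on $J_\beta$. By Beurling's estimate this is $O(\sqrt{\beta'-\beta})$, locally uniformly for $\beta'<\pi$, which gives continuity. Clearly $w(0)=0$. Also $w\to1$ as $J_\beta$ shrinks to a point.

In the variable $X$, the domain is an ellipse minus the slit $[-1,\cos\beta]$. It is conformally equivalent to a round annulus, so $h_\beta$ has no critical point as a function of $X$. By symmetry its vertical derivative vanishes on the real axis. Hence $h_\beta$ increases along $(\cos\beta,1]$, which proves the last assertion.

For (4), let $\beta>0$, and lift $h_\beta$ by $z=e^{i\xi}$ to the strip $|\operatorname{Im}\xi|<L$. Remove the real rays $|\xi|\ge\beta$. Put
$$b=\tanh\frac{\pi\beta}{2L},\qquad b'=\tanh\frac{\pi(2\pi-\beta)}{2L}.$$
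The map $x=b\coth(\pi\xi/2L)$ takes the remaining domain onto the sphere minus $[-1,1]$, and it takes $0$ to $\infty$. The boundary values of $h_\beta$ become $1$ for $|x|<b$ and $0$ for $|x|>b/b'$. They lie in $[0,1]$ in between. Harmonic measure at $\infty$ is the arcsine law, so
$$\frac2\pi\arcsin b\le w(\beta)\le\frac2\pi\arcsin(b/b').\qquad∎$$

For a measurable set $S$ with $0<|S|<2\pi$, define in the unit disc
$$W_S(z)=\frac14\int_{S^c}\frac{e^{it}+z}{e^{it}-z}\,dt .$$
It takes values in the strip $0<\operatorname{Re}W<\pi/2$, and $W_S(0)=|S^c|/4$. Almost everywhere on the circle, its real part is $0$ on $S$ and $\pi/2$ off $S$. The use of this function to compare a set with an interval of the same length goes back to Stein and Weiss (1959) and Pommerenke (1960).

For $S=J_\beta$ write $W_\beta$. Direct integration gives
$$e^{2iW_\beta(z)}=\frac{1-e^{-i\beta}z}{e^{-i\beta}-z},\qquad F_\beta=\frac{\sin W_\beta}{\sin(\beta/2)} . \tag{12}$$
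Thus $W_\beta$ maps the disc conformally onto the strip. It follows that $F_\beta$ maps the disc conformally onto the right half-plane minus the ray $[1/\sin(\beta/2),\infty)$.

**Lemma A.2** *Let $\beta>0$ satisfy (5), and let $2\beta\le|S^c|<2\pi$. There is a function $F$ in the Hardy space $H^{4/3}$ such that $F(0)=1$, $\operatorname{Re}F=0$ a.e. on $S$, $\operatorname{Im}F=0$ a.e. off $S$, and*
$$|\operatorname{Re}F(z)-\operatorname{Re}F(z')|\le k(\beta)\qquad\text{for }|z|,|z'|\le\eta .$$

**Proof:** Take $F=\sin W_S/\sin(|S^c|/4)$. It has the required boundary values, and $F(0)=1$. Since $|S^c|\ge2\beta$, its range is contained in that of $F_\beta$. So $F=F_\beta\circ b$ for an analytic self-map $b$ of the disc with $b(0)=0$.

The only singularities of $F_\beta$ on the circle are of inverse square root type. Littlewood's subordination theorem therefore gives $F\in H^{4/3}$. By Schwarz's lemma, it remains to show that
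$$F_\beta(-\eta)\le\operatorname{Re}F_\beta(z)\le F_\beta(\eta)\qquad\text{for }|z|\le\eta. \tag{13}$$

Write $W_\beta=s+it$. Under $e^{2iW_\beta}$, the disc $|z|\le\eta$ becomes a hyperbolic disc centred at $e^{i\beta}$ in the upper half-plane. By the formula for hyperbolic distance, it is the set
$$\cosh2t\le\mu(s):=\cos\beta\cos2s+\frac{1+\eta^2}{1-\eta^2}\sin\beta\sin2s .$$
Here $s$ ranges over an interval $[s_-,s_+]$. Its endpoints correspond to $z=\mp\eta$, respectively, and satisfy
$$\mu(s_\pm)=1,\qquad\tan s_\pm=\frac{1\pm\eta}{1\mp\eta}\tan\frac\beta2 .$$
Since $\operatorname{Re}\sin W_\beta=\sin s\cosh t\ge\sin s_-$, the left inequality in (13) holds.

For the right inequality, we have
$$(\operatorname{Re}\sin W_\beta)^2\le\tfrac12(1+\mu(s))\sin^2s,$$
with equality at $s_+$. The right side is log-concave on $[s_-,s_+]$, because $\mu''=-4\mu<0$ there. As $\mu'^2+4\mu^2$ is constant, $\mu'(s_+)=-4\eta\sin\beta/(1-\eta^2)$. The logarithmic derivative of the right side at $s_+$ is therefore
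$$2\cot s_+-\frac{2\eta\sin\beta}{1-\eta^2}=\frac{2\cot(\beta/2)}{1-\eta^2}\Big((1-\eta)^2-\eta(1-\cos\beta)\Big).$$
This is positive by (5), so the maximum is attained at $s_+$. ∎

**Lemma A.3** *Let $0<\beta<\pi$, and let $E$ be a closed subset of the unit circle with finitely many components and $|E^c|\le2\beta$. Let $g$ be analytic on $\mathcal A$, with $|g|\le b_1$ on $\mathcal A$ and $|g|\le b_0\le b_1$ on $E$. Then $|g|\le b_0^{1-w(\beta)}b_1^{w(\beta)}$ on the unit circle.*

**Proof:** Shrink $E$ to a finite union of nondegenerate arcs with $|E^c|=2\beta$. As in (12), $e^{2iW_E}$ is a product of Möbius maps, one for each arc of $E^c$. Hence $b=W_\beta^{-1}\circ W_E$ is a finite Blaschke product, with $b(0)=0$ and $b^{-1}(J_\beta)=E$.

Extend $h_\beta$ by the value $1$ outside $\mathcal A$. It is then superharmonic off $J_\beta$, so $h_\beta\circ b$ is superharmonic off $E$. This composition vanishes on $E$. By Schwarz's lemma and reflection, it equals $1$ on both boundary circles of $\mathcal A$. The maximum principle gives
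$$\log|g|\le\log b_0+(h_\beta\circ b)\log(b_1/b_0)\qquad\text{on }\mathcal A .$$
On the unit circle $|b|=1$, so $h_\beta\circ b\le w(\beta)$ by Lemma A.1. ∎
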